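# Divide by n Before You Sample: A Dimension-Free Pinsker Inequality for Calibrated Bayesian Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate posteriors are usually certified in Kullback–Leibler divergence, and Pinsker's inequality makes the certificate useful only below about one nat. We prove that prediction tolerates $n$ times more. Consider a log-linear model with bounded features and a Gaussian prior, trained on $n$ i.i.d. observations from any distribution. Every approximation $q$ of the posterior $\pi_n$ then has a predictive distribution within $\Gamma\sqrt{\mathrm{KL}(q\|\pi_n)/n}$ of the exact one, in total variation averaged over a new input. The factor $\Gamma$ is bounded in mean square, uniformly in the sample size, the dimension and the data distribution. The rate is optimal, and it requires neither correct specification nor posterior concentration. Thus errors of $o(n)$ nats are asymptotically invisible to prediction and, barring near-ties, to conformal regions. The same argument shows that posterior uncertainty along any $r$ directions, however selected, affects the prediction by only $O(\sqrt{r/n})$. For well-specified nonconvex models, including two-layer networks of any width, we prove a counterpart with an additional transport term that cannot be removed in general.

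## 1 Introduction

How much of a posterior must be computed in order to reproduce its predictions? Moslemi, Liang and Shahbaba (2026) approach this question through SCOPE. Their method selects a few directions from the gradients of held-out nonconformity scores, runs MCMC along them, and handles the other directions variationally. Its calibrated regions are often comparable to those of full Hamiltonian Monte Carlo. The proposed explanation is that a region may depend on the posterior mainly through a few directions. The supporting result is first order and concerns a single anchor.

Their construction suggests a different principle. It whitens an *average* over held-out observations by a curvature matrix that is a *sum* over $n$ training observations. If the two samples share a distribution, one expects every eigenvalue to be at most of order $1/n$. No single direction should then matter, and changing the predictions should cost of order $n$ nats.

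Two obstacles separate this heuristic from a theorem. A budget of many nats allows large, nonlinear moves of the parameter. Moreover, a posterior draw depends on the training data, and when the effective dimension is comparable to $n$, its training and test behaviour differ by a constant amount. This is exactly the regime in which Bayesian averaging changes the prediction appreciably. We overcome both obstacles and obtain four results.

1. **A predictive Pinsker inequality.** In log-linear models, the predictive error of every approximation is $O(\sqrt{\mathrm{KL}/n})$, for every data distribution and in every dimension (Theorems 1 and 2).

2. **A limit on low-dimensional structure.** Freezing or resampling any $r$ directions of a posterior draw changes the prediction by $O(\sqrt{r/n})$ (Theorem 3).

3. **Consequences for computation and calibration.** A fixed number of stochastic-gradient passes gives fixed predictive accuracy. Predictive accuracy in turn controls the calibrated regions at all coverage levels (Corollaries 1 and 2).

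4. **Nonconvex models and sharpness.** We extend the principle to well-specified models with arbitrary priors (Theorem 4), and show which terms and constants are necessary (Proposition 3).

## 2 Related Work

**Accuracy of approximate posteriors.** Existing guarantees mainly take two forms. The first passes a small divergence or Wasserstein distance on to predictions (Burt et al., 2020; Huggins et al., 2020). In terms of KL, this route gives an error of order $\sqrt{\mathrm{KL}}$. The second shows that the exact and approximate posteriors concentrate at the same point (Wang and Blei, 2019; Alquier and Ridgway, 2020; Zhang and Gao, 2020). It allows a growing divergence, but its bounds contain the contraction radius, which need not vanish in high dimension. Ohn (2026) combines a contraction radius with a Wasserstein error to bound online regret. Our inequality gains the factor $n$ and contains no contraction term. We know of no earlier bound with both properties.

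A close conceptual precedent is Lacker, Mukherjee and Yeung (2024). They use a divergence that is small relative to the dimension to control coordinate averages of strongly log-concave measures. Here the average is over test inputs from an arbitrary distribution.

**Subspace inference.** Likelihood-informed subspaces (Cui et al., 2014; Zahm et al., 2022), neural subspace inference (Izmailov et al., 2020) and SCOPE each propose a rule for selecting directions. Theorem 3 holds for all selection rules simultaneously.

**Techniques used here.** We use the transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017). Gaussian perturbation inside a PAC-Bayes bound follows Langford and Shawe-Taylor (2002) and Oliveira (2016). One step is motivated by the privacy of posterior sampling (Wang et al., 2015; Dimitrakakis et al., 2017) and by conditioning the data on a private output (Jung et al., 2020; Steinke et al., 2023). Proposition 2 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The divergence bound in Corollary 1 follows Durmus, Majewski and Miasojedow (2019). The pairwise tests in Theorem 4 are in the spirit of Yatracos (1985).

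## 3 Problem Setup

Let $p_\theta(y\mid x)$ be a conditional density with respect to a measure $\nu$, with score $\rho_\theta=-\log p_\theta$ and prior $\pi_0$. The training set $\mathcal D=(Z_1,\dots,Z_n)$, $Z_i=(X_i,Y_i)$, defines the posterior $\pi_n$. For any distribution $q$ of the parameter, write

$$
p_q=\int p_\theta\,q(d\theta),\qquad p_n=p_{\pi_n},\qquad K(q)=\mathrm{KL}(q\|\pi_n).
$$

**Data.** The observations are i.i.d. from a distribution $P$, and $\mathbb E_X$ averages over a new input from its marginal $P_X$. Unless stated otherwise, $P$ is arbitrary. We call the problem *well specified* if $P=P_{\theta_0}:=P_X\otimes p_{\theta_0}$ with $\theta_0\sim\pi_0$. Probabilities then also average over $\theta_0$.

**Predictive error.** We measure error by

$$
\Delta(q,q')=\mathbb E_X\,\mathrm{TV}\{p_q(\cdot\mid X),p_{q'}(\cdot\mid X)\},\qquad \Delta(q)=\Delta(q,\pi_n).
$$

Pinsker's inequality gives $\Delta(q)\le\sqrt{K(q)/2}$.

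**Log-linear models.** Our main setting is

$$
p_\theta(y\mid x)=\exp\{\theta^\top\phi(x,y)+\phi_0(x,y)-A_x(\theta)\},\qquad \pi_0=\mathcal N(0,I_D).
$$

Any Gaussian prior takes this form after whitening. For some $R\ge1$, we assume one of the following.

- **(A)** Each $A_x$ is finite on $\mathbb R^D$, and $\operatorname{tr}\nabla^2A_x\le R^2$ everywhere.
- **(B)** $\|\phi(x,y)-\phi(x,y')\|\le R$ for all $x,y,y'$.

Condition (B) implies (A) and $\|\nabla_\theta\rho_\theta\|\le R$. It says that each log-odds has prior standard deviation at most $R$. With bounded features, it covers logistic and softmax regression, last-layer and linearised network classifiers, and conditional random fields. It also covers finite-feature logistic Gaussian process density regression (see Paulin et al., 2026), whose densities can be multimodal. Condition (A) additionally covers Gaussian regression.

Throughout, $C$ and $c$ are positive universal constants, and $qf=\int f\,dq$. All spaces are standard Borel, and suprema are assumed measurable.

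## 4 A Pinsker Inequality for Prediction

**Theorem 1 (Predictive Pinsker inequality).** *Assume (B), and let $P$, $D$ and $n$ be arbitrary. There is $\Gamma=\Gamma(\mathcal D)$ with $\mathbb E\Gamma^2\le CR^2e^{8R^2}$ such that, almost surely,*

$$
\Delta(q)\le\Gamma\sqrt{\frac{K(q)}{n}}\qquad\text{for every distribution }q. \tag{1}
$$

*If the problem is well specified, (A) suffices and $\mathbb E\Gamma^2\le CR^2$.*

The bound is simultaneous in $q$. The approximation may therefore depend on the training set, on a guide set, or on $P$ itself. For variational inference, $K(q)/n$ is the gap in the evidence lower bound per observation.

Exponential dependence on $R^2$ is unavoidable under arbitrary misspecification (Proposition 3). It disappears if we compare the two predictives at the response that actually occurs.

**Theorem 2 (Polynomial constants for every data distribution).** *Assume (A), let $\nu$ be counting measure on a countable response set, and let $P$ be arbitrary. With probability at least $1-\delta$, every $q$ satisfies*

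$$
\big[\mathbb E_P\{p_q(Y\mid X)-p_n(Y\mid X)\}^2\big]^{1/2}\le C\varepsilon\log(e+1/\varepsilon),
\qquad
\varepsilon^2=\frac{R^2K(q)+\log(e/\delta)}{n}.
$$

*For binary responses, the left side is at least $\Delta(q)$.*

### 4.1 Why the Factor n Appears: Posterior Draws Cannot Avoid the Training Inputs

Optimal transport couples $\theta\sim\pi_n$ with $\theta'\sim q$ so that their squared disagreements on the $n$ training inputs *sum* to at most $K(q)$ in expectation. We must transfer this to a new input. Training and test averages need not be close, but a one-sided comparison up to a constant factor is enough. Exchangeability provides one in great generality.

Let $p^\star(\cdot\mid x)$ be the density of the absolutely continuous part of $P(dy\mid x)$. Define

$$
\kappa_\theta(x)=\Big(\int\sqrt{p^\star(y\mid x)\,p_\theta(y\mid x)}\,\nu(dy)\Big)^2\le 1,\qquad N(S)=\#\{i\le n:X_i\in S\}.
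$$

**Proposition 1 (Exchangeability bound for a posterior draw).** *Take any positive likelihood, any prior and any $P$ for which the posteriors exist. Let $\theta\sim\pi_n$, and let $S_\theta$ be a set of inputs determined measurably by $\theta$ alone. For every integer $j\ge1$,*

$$
\mathbb E\left[\left(\frac{n\,\mathbb E_X[\kappa_\theta\mathbf 1_{S_\theta}]}{N(S_\theta)+j}\right)^{j}\right]\le1 .
$$

In words, a posterior draw cannot identify a set of large weighted probability that the training inputs avoid. We apply bounds of this kind to the inputs on which $\theta$ and a perturbed $\theta'$ disagree, at every scale of disagreement.

### 4.2 Where to Sample: No Small Subspace Carries the Prediction

Let $\Pi$ be an orthogonal projection of rank $r$, and let $\theta\sim\pi_n$. The conditional law $\pi_n(\cdot\mid\Pi\theta)$ freezes the active coordinates at one draw and keeps all other uncertainty. The law $\pi_n(\cdot\mid(I-\Pi)\theta)$ is the slice posterior through $\theta$, which varies only the active coordinates.

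**Theorem 3 (Delocalisation of predictive uncertainty).** *In either setting of Theorem 1, with the same $\Gamma$, simultaneously for all $r\ge1$ and all $\Pi$ of rank $r$,*

$$
\mathbb E_{\theta\sim\pi_n}\Delta\{\pi_n(\cdot\mid\Pi\theta),\ \pi_n\}\le\Gamma\sqrt{r/n},
$$

$$
\mathbb E_{\theta\sim\pi_n}\Delta\{\pi_n(\cdot\mid(I-\Pi)\theta),\ \delta_\theta\}\le\Gamma\sqrt{r/n}.
$$

For $r=o(n)$, averaging over the active coordinates is therefore unnecessary. An exact chain on a slice through a posterior draw predicts like its starting point. A weaker form of the first conclusion holds in every well-specified model, including deep networks.

**Proposition 2 (Arbitrary architectures, most sample sizes).** *Suppose the problem is well specified, with any model and prior, and let $e_n=\mathbb E\,\mathbb E_X\mathrm{KL}(p_{\theta_0}\|p_n)$. For $b>0$, let $J_n$ be the supremum of*

$$
\mathbb E_{\theta\sim\pi_n}\mathbb E_X\mathrm{KL}\big(p_{\pi_n(\cdot\mid T(\theta))}\,\big\|\,p_n\big)
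$$

*over maps $T$ with at most $e^b$ values. Then, for every $M\ge1$,*

$$
\frac1M\sum_{n=M}^{2M-1}\mathbb EJ_n\le2\sqrt{\frac{b\,e_M}{M}}+\frac{e_M}{M}.
$$

For a finite response set $\mathcal Y$, we have $e_M\le\log|\mathcal Y|$. Storing $r$ coordinates at fixed precision gives $b=O(r)$.

### 4.3 How Long to Sample: A Fixed Number of Passes

Set $\xi_0=0$ and $\tau_k=2/(k+1)$. For $k=1,\dots,T$, draw $G_k\sim\mathcal N(0,I_D)$ and a uniform index $I_k\le n$, and set

$$
\theta_k=(1-\tau_k)\xi_{k-1}+\sqrt{\tau_k(2-\tau_k)}\,G_k,\qquad
\xi_k=\theta_k-\tau_k\,n\nabla_\theta\rho_{\theta_k}(Z_{I_k}).
$$

This is stochastic-gradient Langevin dynamics with batch size one and an exact step for the prior. Return $\theta_k$ with probability proportional to $k$, and let $q_T$ be the law of the output.

**Corollary 1 (Passes per draw).** *Under (B), $\Delta(q_T)\le\Gamma R\sqrt{2n/T}$.*

The number of passes $T/n$ does not depend on the sample size, the dimension or the condition number. Pinsker's inequality, applied to the same divergence bound, would require of order $n$ passes. For finite $\mathcal Y$, replacing $q_T$ by $m$ independent outputs adds at most $\sqrt{|\mathcal Y|/m}$ to the expected error.

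### 4.4 From Predictives to Calibrated Regions

Fix $q$, then draw $m$ independent calibration observations from $P$. Let $k=\lceil(m+1)(1-\alpha)\rceil$, and let $t_q$ be the $k$th largest calibration value of $p_q$, with $t_q=0$ if $k>m$. The region

$$
C_q^\alpha(x)=\{y:p_q(y\mid x)\ge t_q\}
$$

has marginal coverage at least $1-\alpha$ (Lei et al., 2018). Near-ties among the exact scores are measured by $\omega(s)=\sup_tP\{|p_n(Y\mid X)-t|\le s\}$.

**Corollary 2 (Agreement of calibrated regions).** *In either setting of Theorem 1, suppose $P(dy\mid x)$ has a density bounded by $B$. For counting measure, $B=1$ always works. With probability at least $1-\delta$ over the calibration set, for all $\alpha\in(0,1)$,*

$$
P\{Y\in C_q^\alpha(X)\,\triangle\,C_{\pi_n}^\alpha(X)\}
\le3\inf_{s>0}\Big\{\omega(s)+\frac{2B\Gamma}{s}\sqrt{\frac{K(q)}n}\Big\}+\sqrt{\frac{2\log(4/\delta)}{m}}.
$$

A single approximation thus serves every coverage level.

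### 4.5 Nonconvex Models

Now allow any model and prior on a Polish metric space $(\Theta,d)$. Define

$$
g_{\theta,\theta'}=\frac{p_\theta-p_{\theta'}}{p_\theta+p_{\theta'}},\qquad 0/0=0.
$$

Assume that, for every $\theta$ and every integer $k\ge1$,

$$
\mathbb E\sup_{d(\theta,\theta')\le k}\frac1n\sum_{i=1}^n\epsilon_i\,g_{\theta,\theta'}(Z_i)\le\frac{Lk}{\sqrt n}, \tag{2}
$$

where the $Z_i$ are i.i.d. from $P_\theta$ and the $\epsilon_i$ are independent uniform signs. This restricts the complexity of balls around a parameter. The whole model may be much too large to learn from $n$ observations.

**Theorem 4 (Nonconvex predictive inequality).** *Suppose the problem is well specified and (2) holds. With probability at least $1-\delta$, every $q$ satisfies*

$$
\Delta(q)^2\le\frac4{\sqrt n}\Big[(L+1)\{1+W_1(q,\pi_n)\}+\sqrt{K(q)+\log(2/\delta)}\Big].
$$

*Condition (2) holds with $L=C\sqrt{\log(en)}$, in the Euclidean metric, for binary classifiers with logit*

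$$
f_\theta(x)=M^{-1/2}\sum_{l=1}^Ma_l\tanh(\theta_l^\top x),
$$

*fixed signs $a_l$ and $\|x\|\le1$, at every width and input dimension.*

If $\pi_n$ satisfies the transport inequality $W_1(q,\pi_n)^2\le\tau K(q)$, the predictive error vanishes whenever $(L+1)^2(1+\tau)\{1+K(q)\}=o(n)$.

## 5 Sharpness Results

**Proposition 3.**

*(a) The rate in (1) is attained.* In any logistic regression with a unit intercept feature, put $\bar v=\mathbb E_X\pi_n[p_\theta(0\mid X)p_\theta(1\mid X)]$. For every $K\in(0,n]$, some $q$ has $K(q)\le K$ and $\Delta(q)\ge(\bar v/e)\sqrt{K/n}$.

*(b) The rate in Theorem 3 is attained.* For every $r\le n$, there is a well-specified model satisfying (A) with $R=1$, and a projection of rank $r$, for which both left sides are at least $c\sqrt{r/n}$.

*(c) Misspecification can force an exponential constant.* For every $R\ge3$, there are a model satisfying (B), a distribution $P$ and a sample size for which (1) requires $\Gamma\ge ce^{R^2/36}$ with probability at least $0.9$.

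*(d) The transport term in Theorem 4 is necessary.* For all large $n$, there is a well-specified model with $L=1$ in which, with probability at least $3/4$, some $q$ has

$$
K(q)\le C\sqrt n\log n,\qquad W_1(q,\pi_n)\le2\sqrt n,\qquad\Delta(q)\ge1/4.
$$

Part (b) with $r=n$ also shows that Theorem 1 covers posteriors whose individual draws stay a constant distance from the posterior predictive. A bound containing the contraction radius cannot tend to zero there.

## 6 Discussion and Conclusion

For log-linear models, posterior accuracy for prediction should be measured per training observation. An error of $o(n)$ nats cannot change the limiting predictions, while an error of order $n$ can. Likewise, uncertainty in $o(n)$ directions has a vanishing effect.

This gives an asymptotic negative answer, for these models, to the low-dimensional hypothesis behind SCOPE. It does not contradict the reported experiments, which use nonconvex models at fixed sample sizes. Direction selection can still improve an error that is already small. A slice through an atypical anchor can also correct that anchor's location, whereas Theorem 3 concerns slices through posterior draws.

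The results have limitations. Test and training inputs must share a distribution, since one nat can change the prediction at a specified unseen category. The universal constants are not optimised. We do not show that mean-field inference is accurate, because its divergence may be of order $n$. Theorem 4 needs well-specification, and turning it into a bound in KL alone needs a transport inequality for the posterior. Identifying the networks for which such an inequality holds, modulo their symmetries, is a natural next problem.

## A Proofs

### A.1 Notation and Standard Facts

Let $h_x(\theta,\theta')=\|\sqrt{p_\theta(\cdot\mid x)}-\sqrt{p_{\theta'}(\cdot\mid x)}\|_{L^2(\nu)}$. It obeys the triangle inequality, $\mathrm{TV}\le h\le\sqrt2$, and $h^2\le\mathrm{KL}$. By convexity of total variation, every coupling $(\theta,\theta')$ of $(q,q')$ satisfies

$$
\Delta(q,q')\le\mathbb E\,\mathbb E_Xh_X(\theta,\theta'). \tag{3}
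$$

We use three published facts.

**(F1) Gibbs variational principle.** For bounded $f$, $\log\mu e^f=\sup_q\{qf-\mathrm{KL}(q\|\mu)\}$. The inequality $qf\le\mathrm{KL}(q\|\mu)+\log\mu e^f$ also holds for all $f\ge0$.

**(F2) Concentration** (Ledoux, 2001). If $\mu\propto e^{-V}$ with $\nabla^2V\succeq I$, and $f$ is $\ell$-Lipschitz, then $\mu e^{s(f-\mu f)}\le e^{s^2\ell^2/2}$ for all real $s$.

**(F3) Transport** (Cordero-Erausquin, 2017, Proposition 1). Let $\mu\propto e^{-V}$, with $V$ smooth and convex and $\mu(\|\theta\|^2+\|\nabla V\|^2)<\infty$. Every $q$ can be coupled with $\mu$ so that

$$
\mathbb E\{V(\theta')-V(\theta)-\nabla V(\theta)^\top(\theta'-\theta)\}\le\mathrm{KL}(q\|\mu),\qquad\theta\sim\mu,\ \theta'\sim q.
$$

If $q$ has a positive continuous density and a finite second moment, the quadratic optimal coupling works (equation (20) of that paper).

Under (A), the posterior potential $V=\|\theta\|^2/2+\sum_i\rho_\theta(Z_i)$ satisfies $I\preceq\nabla^2V\preceq(1+nR^2)I$. Its cost in (F3) is

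$$
c_n(\theta,\theta')=\tfrac12\|\theta-\theta'\|^2+\sum_{i=1}^n\mathrm{KL}\{p_\theta(\cdot\mid X_i)\|p_{\theta'}(\cdot\mid X_i)\}.
$$

This cost controls the symmetric quantity

$$
d_n^2(\theta,\theta'):=R^2\|\theta-\theta'\|^2+\sum_{i=1}^nh_{X_i}^2(\theta,\theta')\le2R^2c_n(\theta,\theta'). \tag{4}
$$

### A.2 Proof of Proposition 1

Add $j$ independent observations from $P$, and draw $\theta$ from $\pi_{n+j}$. Given $\theta$, the $n+j$ observations are exchangeable. Let $N'$ count all their inputs in $S_\theta$, and let $E$ be the event that the last $j$ inputs lie in $S_\theta$. Then

$$
\mathbb P(E\mid\theta,N')=\binom{N'}j\Big/\binom{n+j}j\le\Big(\frac{N'}{n+j}\Big)^j.
$$

On $E$ we have $N'=N(S_\theta)+j$. Hence

$$
\mathbb E\int\mathbf 1_E\Big(\frac{n}{N(S_\theta)+j}\Big)^j\pi_{n+j}(d\theta)\le1. \tag{5}
$$

Write the added observations as $(x_l,y_l)_{l\le j}$. Bayes' rule gives

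$$
\pi_{n+j}(d\theta)=\frac{\prod_lp_\theta(y_l\mid x_l)}{m(y\mid x)}\,\pi_n(d\theta),
\qquad m(y\mid x)=\int\prod_lp_\theta(y_l\mid x_l)\,\pi_n(d\theta).
$$

The function $m$ integrates to one in $y=(y_1,\dots,y_j)$. Fix $\mathcal D$, $\theta$ and the added inputs. By Cauchy–Schwarz, the expectation of the density ratio over the added responses is at least

$$
\int\frac{\prod_lp^\star(y_l\mid x_l)\,p_\theta(y_l\mid x_l)}{m(y\mid x)}\,\nu^{\otimes j}(dy)\ \ge\ \prod_l\kappa_\theta(x_l).
$$

Insert this in (5) and integrate over the $j$ independent inputs. ∎

### A.3 Transfer from Training Inputs to New Inputs

In this subsection, $\mathbb E$ averages over $\mathcal D$ and $\theta\sim\pi_n$. Call $w(x)=w(x;\mathcal D,\theta)\ge0$ a *weight* if $\mathbb E_Xw\le1$ and, for every measurable family of sets $S_\theta$ depending on $\theta$ alone,

$$
\mathbb E\exp\Big\{\frac n6\,\mathbb E_X[w\mathbf 1_{S_\theta}]-N(S_\theta)\Big\}\le4. \tag{6}
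$$

**Lemma 1 (Three weights).**

*(a) The function $\kappa_\theta$ is a weight.*

*(b) If the problem is well specified, $w\equiv1$ is a weight.*

*(c) Under (B), there is a weight with $\mathbb E\,\mathbb E_Xw^{-2}\le e^{12R^2}$.*

*Proof.* (a) Put $U=(n/e)\,\mathbb E_X[\kappa_\theta\mathbf 1_{S_\theta}]-N(S_\theta)$. Proposition 1 and Markov's inequality give $\mathbb P(U>j)\le e^{-j}$ for integers $j\ge1$. Thus $U$ is stochastically dominated by one plus a standard exponential variable, and $\mathbb Ee^{U/2}\le2\sqrt e<4$. The exponent in (6) is at most $U/2$.

(b) The pair $(\mathcal D,\theta)$ has the law of $(\mathcal D,\theta_0)$. Given $\theta$, the inputs are therefore i.i.d. from $P_X$, and $\mathbb E[e^{-N(S_\theta)}\mid\theta]\le e^{-nP_X(S_\theta)/2}$.

(c) Write $\pi_n(\theta)$ for the posterior density. For fixed $\theta$, set

$$
m_i(\theta)=\mathbb E[\pi_n(\theta)\mid Z_{<i}],\qquad m_i(\theta;x)=\mathbb E[\pi_n(\theta)\mid Z_{<i},X_i=x].
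$$

By Bayes' rule, $X_i$ given $(\theta,Z_{<i})$ has density $w_i(x)=m_i(\theta;x)/m_i(\theta)$ with respect to $P_X$. Since $1-e^{-1}\ge1/2$,

$$
\mathbb E\big[e^{-\mathbf 1_{S_\theta}(X_i)}\mid\theta,Z_{<i}\big]\le\exp\{-\tfrac12\mathbb E_X[w_i\mathbf 1_{S_\theta}]\}.
$$

Conditioning successively shows that $w=n^{-1}\sum_iw_i$ satisfies (6).

For the negative moment, let $\pi_n'$ be the posterior after replacing $Z_i$ by an independent copy $Z'=(X',Y')$. Given $(Z_{<i},X')$, the conditional means of $\pi_n$ and $\pi_n'$ are $m_i$ and $m_i(\cdot\,;X')$. The map $(s,t)\mapsto s^3/t^2$ is jointly convex, so

$$
\mathbb E\,\mathbb E_Xw_i^{-2}
=\mathbb E\int\frac{m_i(\theta)^3}{m_i(\theta;X')^2}\,d\theta
\le\mathbb E\int\frac{\pi_n(\theta)^3}{\pi_n'(\theta)^2}\,d\theta
=\mathbb E\big[\pi_ne^{2f}\,(\pi_ne^{-f})^2\big],
$$

where $f(\theta)=\rho_\theta(Z')-\rho_\theta(Z_i)$. This function is $2R$-Lipschitz, so (F2) bounds the product by $e^{8R^2}e^{4R^2}$. Convexity of $w\mapsto w^{-2}$ finishes the proof. ∎

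**Lemma 2 (Transfer).** *Assume (A), and let $w$ be a weight. There is $\Lambda=\Lambda(\mathcal D,\theta)\ge0$ with $\mathbb Ee^\Lambda\le5$ such that, for all $\theta,\theta'$ and*

$$
\eta^2=\frac{1+\Lambda(\mathcal D,\theta)+d_n^2(\theta,\theta')}{n},
$$

*the function $h=h_X(\theta,\theta')$ satisfies*

$$
\mathbb E_X[wh^{3/2}]\le C\eta^{3/2},\qquad\mathbb E_X[wh^2]\le C\eta^2\log^2(e+1/\eta).
$$

*Proof.* **Smoothing.** For integers $j,k\ge1$, put

$$
t=t_{jk}=\frac{2^{j+k}}{\sqrt n},\qquad\sigma=\sigma_{jk}=\frac{t}{3R\sqrt j}.
$$

For all $\vartheta,v\in\mathbb R^D$, condition (A) gives

$$
h_x^2(\vartheta,\vartheta+v)\le A_x(\vartheta+v)-A_x(\vartheta)-\nabla A_x(\vartheta)^\top v\le R^2\|v\|^2/2.
$$

Let $G\sim\mathcal N(0,I_D)$. By the heat equation and the trace bound, the middle expression has mean at most $\sigma^2R^2/2$ when $v=\sigma G$. Therefore $h_x(\vartheta,\vartheta+\sigma G)$ has mean at most $t/3$. By the triangle inequality it is a $(\sigma R/\sqrt2)$-Lipschitz function of $G$. By (F2),

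$$
\mathbb P_G\{h_x(\vartheta,\vartheta+\sigma G)>t\}\le\exp\Big\{-\frac{(2t/3)^2}{\sigma^2R^2}\Big\}=e^{-4j}\le4^{-j}. \tag{7}
$$

**One variable for all scales.** Define

$$
S_{\theta,v}^{jk}=\{x:h_x(\theta,\theta+v)>2t_{jk}\},\qquad
F_{jk}(v)=\frac n6\mathbb E_X\big[w\mathbf 1_{S_{\theta,v}^{jk}}\big]-N(S_{\theta,v}^{jk}),
$$

$$
\Lambda=\log\Big\{1+\sum_{j,k\ge1}2^{-j-k}\,\mathbb E_Ge^{F_{jk}(\sigma_{jk}G)}\Big\}.
$$

For fixed $v$, $j$ and $k$, the set depends only on $\theta$. So (6) and Tonelli's theorem give $\mathbb Ee^\Lambda\le5$.

Fix $\theta$ with $\Lambda<\infty$, fix $\theta'$, and put $u=\theta'-\theta$. Applying (F1) to $\mathcal N(u,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ gives

$$
\mathbb E_GF_{jk}(u+\sigma G)\le\frac{\|u\|^2}{2\sigma^2}+j+k+\Lambda .
$$

Now use (7) at $\vartheta=\theta'$ and the triangle inequality. An input with $h_x(\theta,\theta')>3t$ lies in $S^{jk}_{\theta,u+\sigma G}$ with probability at least $1/2$. Any input lies in that set with probability at most $h_x^2(\theta,\theta')/t^2+4^{-j}$. Consequently,

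$$
\frac n{12}\mathbb E_X[w\mathbf 1\{h>3t\}]
\le\frac{\sum_ih_{X_i}^2}{t^2}+n4^{-j}+\frac{9jR^2\|u\|^2}{2t^2}+j+k+\Lambda. \tag{8}
$$

**Choosing the scale.** Take the least $k\ge1$ with $4^k\ge n\eta^2$. Then $t\le2^{j+1}\eta$. The first and third terms on the right of (8) are at most $n4^{-j}$ and $4.5jn4^{-j}$.

If $t\le1$, then $n4^{-j}\ge4^k\ge\max(1,k,\Lambda)$, so the right side of (8) is at most $10jn4^{-j}$. If $t>1$, the event $\{h>3t\}$ is empty. In both cases,

$$
\mathbb E_X[w\mathbf 1\{h>6\cdot2^j\eta\}]\le120\,j4^{-j}\qquad(j\ge1).
$$

Since $\mathbb E_Xw\le1$ and $h\le\sqrt2$, summing over dyadic ranges of $h$ yields

$$
\mathbb E_X[wh^p]\le(12\eta)^p\Big\{1+120\sum_{j\ge1:\ 6\cdot2^j\eta<\sqrt2}j\,2^{(p-2)j}\Big\}.
$$

Take $p=3/2$ and $p=2$. ∎

### A.4 Proof of Theorem 1

Use the weight of Lemma 1(c), or that of Lemma 1(b) in the well-specified case. Put $\Omega=\mathbb E_Xw^{-2}$. Hölder's inequality and Lemma 2 give

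$$
\mathbb E_Xh\le(\mathbb E_X[wh^{3/2}])^{2/3}\,\Omega^{1/3}\le C\Omega^{1/3}\eta.
$$

Fix $\mathcal D$ and take any pair $(\theta,\theta')$ with $\theta\sim\pi_n$. Cauchy–Schwarz, Jensen's inequality and (4) imply

$$
\mathbb E_{\theta,\theta'}\mathbb E_Xh_X(\theta,\theta')\le\Gamma_0\sqrt{\frac{1+\mathbb E_{\theta,\theta'}c_n(\theta,\theta')}{n}},
\qquad
\Gamma_0=CR(\pi_n\Omega)^{1/3}(1+\pi_n\Lambda)^{1/2}. \tag{9}
$$

A further application of Hölder's inequality gives

$$
\mathbb E\Gamma_0^2\le CR^2(\mathbb E\Omega)^{2/3}\{\mathbb E(1+\Lambda)^3\}^{1/3}\le CR^2(\mathbb E\Omega)^{2/3}.
$$

This is the required moment bound in both cases. Combining (3), (9) and (F3) gives

$$
\Delta(q)\le\Gamma_0\sqrt{\{1+K(q)\}/n}\qquad\text{for every }q.
$$

It remains to remove the additive one. For a measurable $g$ with values in $[0,1]$, let

$$
F(\theta)=\mathbb E_X\int g(X,y)\,p_\theta(y\mid X)\,\nu(dy),\qquad U=\sqrt n\,(F-\pi_nF)/\Gamma_0 .
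$$

We have shown that $|qU|\le\sqrt{1+K(q)}$ for all $q$. By (F1), $\pi_ne^{\pm U}\le e$ and $\log\pi_ne^{sU}\le1+s^2/4$. For $|s|\le1$, the identity $\pi_nU=0$ gives

$$
\pi_ne^{sU}\le1+s^2\pi_ne^{|U|}\le1+2es^2.
$$

Thus $\log\pi_ne^{sU}\le6s^2$ for all real $s$. Using (F1) again,

$$
qU\le\inf_{s>0}\frac{K(q)+6s^2}{s}\le5\sqrt{K(q)}.
$$

Since $\Delta(q)=\sup_g(qF-\pi_nF)$, inequality (1) holds with $\Gamma=5\Gamma_0$. ∎

### A.5 Proof of Theorem 2

Apply Lemma 2 with $w=\kappa_\theta$. With probability at least $1-\delta$, we have $\pi_ne^\Lambda\le5/\delta$. On this event, (F1) gives

$$
\pi_n\Lambda\le\log(5/\delta),\qquad q\Lambda\le K(q)+\log(5/\delta)\quad\text{for every }q.
$$

Couple $\theta\sim\pi_n$ and $\theta'\sim q$ by (F3). Let $\eta$ and $\eta'$ be the quantities in Lemma 2 for the ordered pairs $(\theta,\theta')$ and $(\theta',\theta)$. Since $d_n$ is symmetric, (4) gives $\mathbb E_{\theta,\theta'}(\eta^2+\eta'^2)\le C\varepsilon^2$.

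For counting measure,

$$
\{p_\theta(y\mid x)-p_{\theta'}(y\mid x)\}^2\le2\{p_\theta(y\mid x)+p_{\theta'}(y\mid x)\}\,h_x^2,
\qquad
\sum_yp^\star(y\mid x)p_\theta(y\mid x)\le\kappa_\theta(x).
$$

Put $\psi(s)=s^2\log^2(e+1/s)$. Jensen's inequality and Lemma 2 yield

$$
\mathbb E_P(p_q-p_n)^2\le2\,\mathbb E_{\theta,\theta'}\mathbb E_X[(\kappa_\theta+\kappa_{\theta'})h^2]\le C\,\mathbb E_{\theta,\theta'}\{\psi(\eta)+\psi(\eta')\}.
$$

The function $\psi$ increases while $\psi(s)/s^2$ decreases. Hence $\psi(s)\le(s^2+\varepsilon^2)\log^2(e+1/\varepsilon)$, which proves the bound. For binary responses, $|p_q(y\mid x)-p_n(y\mid x)|$ equals the total variation distance for either value of $y$. ∎

### A.6 Proof of Theorem 3

Fix $\mathcal D$. Use orthonormal coordinates $\theta=(a,b)$, where $a\in\mathbb R^r$ describes the range of $\Pi$. For each statement we construct a coupling with $\mathbb Ec_n\le r$. The conditional form of (3), together with (9), then gives the bound $\Gamma_0\sqrt{(1+r)/n}\le\Gamma\sqrt{r/n}$.

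Integration by parts gives

$$
\mathbb E[\nabla_aV\mid b]=0,\qquad\mathbb E[a^\top\nabla_aV\mid b]=r. \tag{10}
$$

**Slice.** Given $b$, draw $a$ and $a'$ independently from $\pi_n(\cdot\mid b)$, and put $\theta'=(a',b)$. Both parameters have law $\pi_n$. By (10),

$$
\mathbb Ec_n=-\mathbb E[\nabla_aV(\theta)^\top(a'-a)]=r.
$$

**Freezing.** Draw $a$ and $a'$ independently from the active marginal. Let $\mu_a$ be the conditional density of $b$ given $a$. Couple $b\sim\mu_a$ and $b'\sim\mu_{a'}$ by the quadratic optimal coupling, which can be chosen measurably (Villani, 2009, Corollary 5.22). Put $\theta'=(a',b')$. Given $a'$, the laws of $\theta$ and $\theta'$ are $\pi_n$ and $\pi_n(\cdot\mid a')$, as required.

Unconditionally both have law $\pi_n$, and $a'$ is independent of $\theta$. So (10) gives

$$
\mathbb Ec_n=r-\mathbb E[\nabla_bV(\theta)^\top(b'-b)].
$$

Let $\mathcal E(a)=\int\mu_a\log\mu_a$, which is bounded in $a$ by the two-sided Hessian bound. Applying (F3) to $\mu_a$ and $\mu_{a'}$ and cancelling the cross-entropy term gives

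$$
-\mathbb E[\nabla_bV(\theta)^\top(b'-b)\mid a,a']\le\mathcal E(a')-\mathcal E(a).
$$

The right side has mean zero, so $\mathbb Ec_n\le r$. If $r=D$, the terms involving $b$ are absent. ∎

### A.7 Proof of Proposition 2

Write $I$ for mutual information. The sequence $e_n=I(\theta_0;Z_{n+1}\mid Z_{1:n})$ is nonincreasing, because its successive differences are $I(Z_{n+1};Z_{n+2}\mid Z_{1:n})\ge0$. We may assume $0<e_M<\infty$.

Condition on $\mathcal D$, draw $\theta\sim\pi_n$, and draw $Z'_1,\dots,Z'_m$ independently from $P_\theta$. The quantity in the definition of $J_n$ is $I(T;Z_1')$. Conditional independence gives

$$
b\ge I(T;Z'_{1:m})=I(\theta;Z'_{1:m})-I(\theta;Z'_{1:m}\mid T)\ge I(\theta;Z'_{1:m})-m\{I(\theta;Z_1')-I(T;Z_1')\}.
$$

The resulting upper bound on $I(T;Z_1')$ does not depend on $T$. Averaging over $\mathcal D$ and using the chain rule,

$$
\mathbb EJ_n\le\frac bm+e_n-\frac1m\sum_{l=0}^{m-1}e_{n+l}\le\frac bm+e_n-e_{n+m}.
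$$

The average over $M\le n<2M$ is at most $b/m+me_M/M$. Take $m=\lceil\sqrt{Mb/e_M}\rceil$. ∎

### A.8 Proof of Corollary 1

Let $\mathcal H(\mu)=\mathrm{KL}(\mu\|\pi_0)$ and $\mathcal L(\theta)=\sum_i\rho_\theta(Z_i)$, so that

$$
K(\mu)=\mathcal H(\mu)-\mathcal H(\pi_n)+\mu\mathcal L-\pi_n\mathcal L .
$$

Along the Ornstein–Uhlenbeck flow, $\mathcal H(\mu_t)$ decreases and

$$
\frac d{dt}W_2^2(\mu_t,\pi_n)+W_2^2(\mu_t,\pi_n)\le2\{\mathcal H(\pi_n)-\mathcal H(\mu_t)\}
$$

for almost every $t$ (Ambrosio et al., 2008, Chapter 11). The step from $\xi_{k-1}$ to $\theta_k$ runs this flow for time $-\log(1-\tau_k)$. Let $\mu_k$ be the law of $\theta_k$, and let $s_k=W_2^2(\operatorname{law}\xi_k,\pi_n)$. Integrating, with a limit when $k=1$, gives

$$
W_2^2(\mu_k,\pi_n)\le(1-\tau_k)s_{k-1}+2\tau_k\{\mathcal H(\pi_n)-\mathcal H(\mu_k)\}.
$$

For the gradient step, couple $\theta_k$ optimally with a posterior draw and expand the square. Convexity of $\mathcal L$ and the bound $\|\nabla_\theta\rho_\theta\|\le R$ give

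$$
s_k\le W_2^2(\mu_k,\pi_n)+2\tau_k(\pi_n\mathcal L-\mu_k\mathcal L)+\tau_k^2n^2R^2.
$$

Combine the two bounds and multiply by $k(k+1)/4$:

$$
kK(\mu_k)\le\tfrac14k(k-1)s_{k-1}-\tfrac14k(k+1)s_k+n^2R^2.
$$

Summing over $k$ and using convexity of $K$ gives $K(q_T)\le2n^2R^2/(T+1)$. Apply Theorem 1. ∎

### A.9 Proof of Corollary 2

Put $U=p_n(Y\mid X)$ and $U'=p_q(Y\mid X)$, so that $\mathbb E_P|U-U'|\le2B\Delta(q)$. Fix $s>0$ and let

$$
\beta=\omega(s)+P\{|U-U'|>s\}\le\omega(s)+2B\Delta(q)/s.
$$

Every atom of $U$ or $U'$ has mass at most $\beta$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$ both empirical distribution functions are uniformly accurate to $\zeta=\sqrt{\log(4/\delta)/(2m)}$.

If $k>m$, the regions coincide. Otherwise, the events $E=\{U\ge t_{\pi_n}\}$ and $E'=\{U'\ge t_q\}$ both have probability in $[k/m-\zeta,\ k/m+\zeta+\beta]$. If $t_q\ge t_{\pi_n}$, then $P(E'\setminus E)\le\beta$. If $t_q<t_{\pi_n}$, then $P(E\setminus E')\le\beta$. In either case,

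$$
P(E\triangle E')\le2\beta+|P(E)-P(E')|\le3\beta+2\zeta .
$$

Apply Theorem 1 and optimise over $s$. ∎

### A.10 Proof of Theorem 4

Let $\widehat P$ be the empirical distribution of $\mathcal D$. Define

$$
Q_k(\theta)=\sup_{d(\theta,\theta')\le k}(P_\theta-\widehat P)g_{\theta,\theta'},\qquad
U(\theta)=\sup_{k\ge1}\{\sqrt n\,Q_k(\theta)-2(L+1)k\}_+ .
$$

Suppose first that $\mathcal D$ is drawn from $P_\theta$. Symmetrisation and (2) give $\mathbb EQ_k\le2Lk/\sqrt n$. Since $|g|\le1$, the bounded-differences inequality gives

$$
\mathbb P(U>s)\le\sum_{k\ge1}e^{-(2k+s)^2/2}\le e^{-s^2/2},\qquad\text{so}\qquad\mathbb Ee^{U^2/4}\le2.
$$

A posterior draw and $\theta_0$ have the same joint law with $\mathcal D$. Therefore $\pi_ne^{U^2/4}\le2/\delta$ with probability at least $1-\delta$. On this event, (F1) and Jensen's inequality give

$$
qU\le2\sqrt{K(q)+\log(2/\delta)}
$$

for every $q$, including $q=\pi_n$.

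For any two parameters, use $g_{\theta',\theta}=-g_{\theta,\theta'}$ and an integer $k\ge1$ with $d(\theta,\theta')\le k\le1+d(\theta,\theta')$. Then

$$
\begin{aligned}
\mathbb E_Xh_X^2(\theta,\theta')
&\le\mathbb E_X\int\frac{(p_\theta-p_{\theta'})^2}{p_\theta+p_{\theta'}}\,d\nu
=(P_\theta-\widehat P)g_{\theta,\theta'}+(P_{\theta'}-\widehat P)g_{\theta',\theta}\\
&\le\frac{U(\theta)+U(\theta')+4(L+1)\{1+d(\theta,\theta')\}}{\sqrt n}.
\end{aligned}
$$

Average over an optimal $W_1$ coupling, then apply (3) and Jensen's inequality. This proves the inequality.

**The network.** Here $g_{\theta,\theta'}=\tanh\{(\rho_{\theta'}-\rho_\theta)/2\}$ is a 1-Lipschitz function of the logit $f_{\theta'}$. By contraction, it suffices to verify (2) for $f_{\theta'}-f_\theta$. Set

$$
T_l(u)=\sum_i\epsilon_i\{\tanh((\theta_l+u)^\top X_i)-\tanh(\theta_l^\top X_i)\},\qquad H_l=\sup_{u\ne0}\frac{|T_l(u)|}{\|u\|}.
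$$

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives

$$
\mathbb E\sup_{\|u\|\le s}T_l(u)^2\le4s^2\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|^2\le4s^2n.
$$

We bound $\mathbb EH_l^2$ on three ranges of $\|u\|$.

- Each of the $O(\log(en))$ dyadic shells between $n^{-1/2}$ and $n^{1/2}$ contributes at most $16n$.
- For $\|u\|\ge\sqrt n$, the ratio is at most $2\sqrt n$, because $|T_l|\le2n$.
- For $\|u\|\le n^{-1/2}$, Taylor's theorem bounds the ratio by $\|\nabla T_l(0)\|+\sqrt n/2$, and $\mathbb E\|\nabla T_l(0)\|^2\le n$.

Hence $\mathbb EH_l^2\le Cn\log(en)$. Finally, for $\|\theta'-\theta\|\le k$, Cauchy–Schwarz gives

$$
\sum_i\epsilon_i(f_{\theta'}-f_\theta)(X_i)\le k\Big(M^{-1}\sum_lH_l^2\Big)^{1/2}.
$$

Taking expectations proves (2). ∎

### A.11 Proof of Proposition 3

**(a)** Translate $\pi_n$ by $t=\sqrt{K/n}\le1$ along the intercept. The second derivative of $V$ in this direction is at most $1+n/4$, and $\pi_n\nabla V=0$. Hence $K(q)\le(1+n/4)t^2/2\le K$. The logarithm of the derivative of the logistic function is 1-Lipschitz. So the translation raises every $p_\theta(1\mid x)$ by at least $(t/e)\,p_\theta(0\mid x)p_\theta(1\mid x)$. Average over $\theta$ and $X$.

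**(b)** Let $X$ be uniform on $\{1,\dots,r\}$, let $Y\sim\mathcal N(\theta_X,1)$, and take $\Pi=I_r$. Both left sides equal $\mathbb E_\theta\Delta(\delta_\theta,\pi_n)$. At least half the categories occur at most $2n/r$ times, so their posterior variance is at least $r/(3n)$.

For such a category $x$, let $m_x$ be the posterior mean. The event $\{Y>m_x\}$ has probability $1/2$ under $p_n$ and $\Phi(\theta_x-m_x)$ under $p_\theta$. The mean absolute difference is at least $c\sqrt{r/n}$.

**(c)** Put $s=R/3$ and $n=\lfloor e^{s^2/2}\rfloor$. Let $X$ be uniform on $10n^2$ categories, and write $\theta=(v,(u_x)_x)$. Give the four labels $0,1,+,-$ the logits

$$
su_x-2s^2,\qquad0,\qquad-su_x+v,\qquad-su_x-v .
$$

Condition (B) holds. Let $Y=0$ always. With probability at least $0.9$, the training inputs are distinct. The posterior density of $v$ is then proportional to $e^{-v^2/2}\lambda(v)^n$, where

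$$
\lambda(v)=\mathbb E_{u\sim\mathcal N(s,1)}\big(1+e^{su-2s^2}+2e^{-su}\cosh v\big)^{-1}.
$$

Both $e^{su-2s^2}$ and $e^{-su}$ have mean $e^{-s^2/2}\le1/n$. Jensen's inequality gives $e^{-1-2\cosh v}\le\lambda(v)^n\le1$, so $\pi_n(1\le v\le2)\ge c$.

Take $q=\pi_n(\cdot\mid v>0)$. By symmetry, $K(q)=\log2$ and $p_n(+\mid x)=p_n(-\mid x)$. At an unseen input, $u_x$ is standard normal and independent of $v$. The difference $p_\theta(+\mid x)-p_\theta(-\mid x)$ is positive when $v>0$, and is at least $c$ when $u_x\le0$ and $1\le v\le2$. Thus $\Delta(q)\ge c$, which forces $\Gamma\ge c\sqrt n$.

**(d)** Choose a prime $\ell\in[2n,4n]$, and let $X$ be uniform on $\mathbb F_\ell$. Let $N_0$ be the number of distinct training inputs, and put $k_0=\lceil\mathbb EN_0+2\sqrt n\rceil\le\ell$. Let $\theta$ be a uniform polynomial of degree less than $k_0$, and let $Y=\theta(X)$. Take $d^2(\theta,\theta')$ to be the number of inputs at which the two polynomials differ.

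Under $P_\theta$, we have $g_{\theta,\theta'}(Z_i)=\mathbf 1\{\theta(X_i)\ne\theta'(X_i)\}$. This is the $X_i$th coordinate of a vector of norm $d(\theta,\theta')$. Cauchy–Schwarz therefore gives (2) with $L=1$. The diameter of the parameter space is at most $2\sqrt n$.

The Efron–Stein inequality gives $\operatorname{Var}N_0\le n$. Hence $1\le k_0-N_0\le4\sqrt n+1$ with probability at least $3/4$. The posterior is then uniform on $\ell^{k_0-N_0}$ polynomials, and $p_n$ is uniform at every unseen input. Let $q$ be a point mass on one of these polynomials. Then $K(q)\le C\sqrt n\log n$. At least half the inputs are unseen, so $\Delta(q)\ge(1-1/\ell)/2\ge1/4$. ∎
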